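# Exact validity conditions for multivariate Askey and Wendland covariances

Claude

*Autonomous unpublished manuscript*

**Abstract** Matrix-valued Askey and Wendland functions give sparse covariance matrices for vector-valued random fields, but their known explicit validity conditions are only sufficient. We consider these models with a common support and smoothness, in any dimension and with any number of components. Suppose that the exponents are at least an explicit constant, and that their squared excesses over it form a conditionally negative definite matrix. We prove that the model is then valid if and only if one explicit matrix is positive semidefinite. For exponents above a stated threshold, the hypothesis on the squares is necessary for this equivalence, up to the value of the constant. We also strengthen the diagonal dominance theorem of Porcu, Daley, Buhmann and Bevilacqua. The main tool is a family of compactly supported positive definite substitutes for the Gaussian kernels.

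**Keywords** Askey function · Wendland function · Cross-covariance · Complete monotonicity

## 1 Introduction

Compactly supported radial basis functions make likelihoods and cokriging predictors computable for large spatial datasets. For a vector-valued random field (RF), the direct and cross-covariances must be positive definite jointly. This limits the correlation between components, and a conservative condition excludes legitimate models.

The relevant earlier work falls into four groups.

1. *Diagonal dominance.* Theorem 1 of Porcu et al. (2013) validates the model $[\sigma_{ij}(1-t)_+^{\mu_{ij}}]$ on $\mathbb R^d$ when $d/2+2\le\nu\le\mu_{ii}\le\mu_{ij}$ and the matrix $[\sigma_{ij}/B(\nu,\mu_{ij}-\nu+1)]$ is diagonally dominant.
2. *Further scale mixtures.* Du and Ma (2013), Daley et al. (2015) and Emery and Alegría (2021, Theorem 17) give other sufficient conditions. Between them they cover Pólya-type, Wendland and Gauss hypergeometric functions, conditionally negative definite exponents and unequal supports.
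3. *Bivariate spectral conditions.* Bachoc et al. (2022) express validity through hypergeometric spectral densities, which must be compared at every frequency.
4. *The Matérn model.* With common smoothness, one positive semidefinite matrix suffices when the squared inverse ranges are conditionally negative definite (Apanasovich et al. 2012; Emery et al. 2021, Example 3). This follows from a Gaussian scale mixture, which a compactly supported function does not have.

Our main result is a compactly supported counterpart of item 4, and we borrow the form of its hypothesis from there. For the Askey model, the beta mixtures behind items 1 and 2 weight $\sigma_{ij}$ by a factor of order at least $\mu_{ij}^{(d+3)/2}$. Under our hypothesis the correct weight is $\mu_{ij}$, and the resulting condition is necessary as well as sufficient. We know of no earlier result of this kind for these models with unequal exponents and arbitrarily many components. We do not treat unequal supports or smoothness parameters.

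Section 2 fixes notation and recalls known facts. Section 3 states the results, and Sect. 4 gives a numerical comparison. The proofs are in the Appendix.

## 2 Notation and background

Let $\Phi_d^m$ be the class of continuous $m\times m$ matrix functions $\varphi$ such that $\varphi(\|\cdot\|)$ is the covariance of an $m$-variate RF on $\mathbb R^d$, and put $\Phi_d=\Phi_d^1$. We write PSD for positive semidefinite and CM for completely monotone on $(0,\infty)$.

A real symmetric matrix $[\gamma_{ij}]$ is conditionally negative definite (CND) if $\sum x_ix_j\gamma_{ij}\le0$ whenever $\sum x_i=0$. By Schoenberg's theorem, $[e^{-s\gamma_{ij}}]$ is then PSD for all $s>0$. For a symmetric matrix $M$, let $\langle M\rangle$ have the same diagonal as $M$ and off-diagonal entries $-|M_{ij}|$.

### 2.1 Askey and Wendland functions and their spectra

Fix an integer $d\ge1$ and a real $\kappa\ge0$. Throughout,
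$$\lambda=\tfrac12(d+1)+\kappa,\qquad c=2\lceil\lambda\rceil+4 .$$
The generalized Wendland function (Wendland 1995; Gneiting 2002) vanishes for $t\ge1$ and otherwise equals
$$\psi_{\mu,\kappa}(t)=\frac1{B(2\kappa+1,\mu)}\int_t^1(s^2-t^2)^\kappa(1-s)^{\mu-1}ds .$$
The case $\kappa=0$ is the Askey function $(1-t)_+^\mu$. For real symmetric matrices $[\sigma_{ij}]$ and $[\mu_{ij}]$, with $\mu_{ij}>0$, set
$$\varphi(t)=[\sigma_{ij}\psi_{\mu_{ij},\kappa}(t)]_{i,j=1}^m,\qquad A=[a_{ij}]=\Big[\frac{\sigma_{ij}}{B(2\kappa+1,\mu_{ij})}\Big].$$
For the Askey model, $A=[\sigma_{ij}\mu_{ij}]$.

Let $\Omega_N(t)=\Gamma(N/2)(2/t)^{N/2-1}J_{N/2-1}(t)$ and
$$F_\mu(r)=\int_0^1(1-t)^{\mu-1}t^{2\lambda-1}\Omega_{2\lambda+1}(rt)\,dt=B(2\lambda,\mu)\,{}_1F_2\Big(\lambda;\lambda+\tfrac\mu2,\lambda+\tfrac{\mu+1}2;-\tfrac{r^2}4\Big).$$
The Fourier transform of $(s^2-\|\cdot\|^2)_+^\kappa$ on $\mathbb R^d$ is a positive constant times $s^{2\lambda-1}\Omega_{2\lambda+1}(rs)$. Cramér's theorem therefore gives
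$$\varphi\in\Phi_d^m\iff[a_{ij}F_{\mu_{ij}}(r)]\text{ is PSD for every }r>0.\tag{1}$$

**Theorem A** *Let $\lambda\ge1$.*

*(a) (Fields and Ismail 1975; Gasper 1975) For $r>0$ and $\mu\ge\lambda$,*
$$F_\mu(r)\ge0\quad\text{and}\quad\int_0^1(1-t)^{\mu+1}t^{2\lambda}\Omega_{2\lambda+1}(rt)\,dt\ge0 .$$

*(b) (Olver et al. 2010, §16.11) For each $\mu>0$ there is $C_\mu>0$ such that, as $r\to\infty$,*
$$\frac{r^{2\lambda}F_\mu(r)}{\Gamma(2\lambda)}=1-\frac{\lambda(\mu-1)(\mu-2)}{r^2}+O(r^{-4})+C_\mu r^{\lambda-\mu}\Big[\cos\Big(r-\frac{\pi(\mu+\lambda)}2\Big)+O(r^{-1})\Big].\tag{2}$$

Letting $r\to\infty$ in (1) shows that, when all $\mu_{ij}>\lambda$,
$$\varphi\in\Phi_d^m\ \Longrightarrow\ A\text{ is PSD}.\tag{3}$$

The beta integral gives, for $\mu>\nu>0$,
$$F_\mu(r)=\frac1{B(\nu,\mu-\nu)}\int_0^1(1-b)^{\mu-\nu-1}b^{2\lambda+\nu-1}F_\nu(br)\,db.\tag{4}$$
This is the spectral form of the mixtures of Porcu et al. (2013) and Daley et al. (2015). It proves validity if, for some $\nu$ with $\lambda\le\nu<\min\mu_{ij}$,
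$$\Big[a_{ij}\frac{\Gamma(\mu_{ij})}{\Gamma(\mu_{ij}-\nu)}(1-b)^{\mu_{ij}}\Big]\text{ is PSD for all }b\in(0,1).\tag{5}$$

## 3 Exact conditions for multivariate models with compact support

### 3.1 Covariances with conditionally negative definite squared exponents

**Theorem 1** *Let $m\ge1$ and $\mu_{ij}\ge c$ for all $i,j$.*

*(i) If $[a_{ij}e^{-s(\mu_{ij}-c)^2}]$ is PSD for every $s>0$, then $\varphi\in\Phi_d^m$.*

*(ii) If $[(\mu_{ij}-c)^2]$ is CND, then $\varphi\in\Phi_d^m$ if and only if $A$ is PSD.*

The constant $c$ does not depend on $m$. For the Askey model it is $6$ when $d=1$, and $8$ when $d=2,3$. Part (ii) covers all exponents
$$\mu_{ij}=c+\Big(\tfrac12(p_i^2+p_j^2)+\|z_i-z_j\|^2\Big)^{1/2},$$
with arbitrary $p_i\ge0$ and arbitrary points $z_i$ of a Euclidean space.

The proof replaces Gaussian kernels by the following family. Its exponent is independent of the concentration parameter $x$.

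**Theorem 2** *For every odd $n\ge1$ and every $x\ge0$, the function*
$$K_x(t)=(1-t)^{n+3/2}\exp\Big(-\frac{xt^2}{1-t}\Big)\quad(t<1),\qquad K_x(t)=0\quad(t\ge1),$$
*belongs to $\Phi_n$.*

Apart from the value of the constant, the hypothesis of Theorem 1(ii) cannot be relaxed.

**Proposition 3** *(i) Fix exponents $\mu_{ij}>\lambda+2$. If $\varphi\in\Phi_d^m$ whenever $A$ is PSD, then $[(\mu_{ij}-\frac32)^2]$ is CND.*

*(ii) Theorem 1(ii) fails, already for $m=2$, if $c$ is replaced by any $c'<\lambda+2$.*

For integer $\lambda$, our $c=2(\lambda+2)$ is thus within a factor of two of the best constant, which we have not determined. Part (i) also shows that the converse of (3) is false for the parsimonious choice $\mu_{ij}=\frac12(\mu_{ii}+\mu_{jj})$ with unequal $\mu_{ii}>\lambda+2$.

### 3.2 Covariances with ordered exponents

Smaller exponents can be treated under the ordering used by Porcu et al. (2013). For $\mu>\lambda$, put $w(\mu)=\Gamma(\mu^*)/\Gamma(\mu^*-\lambda)$, where $\mu^*=\min(\mu,\lambda+3)$.

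**Theorem 4** *Let $\lambda<\mu_{ii}\le\mu_{ij}$ for all $i,j$.*

*(i) If $\langle[a_{ij}w(\mu_{ij})]\rangle$ is PSD, then $\varphi\in\Phi_d^m$.*

*(ii) If also $\mu_{ii}\ge\lambda+3$ for all $i$, then $\langle A\rangle$ is PSD if and only if $\varphi\in\Phi_d^m$ for every symmetric choice of signs of the off-diagonal $\sigma_{ij}$.*

Part (i) contains the theorem in item 1 of the Introduction. Indeed, take $\kappa=0$ and call the diagonally dominant matrix there $[\gamma_{ij}]$. Then
$$a_{ij}w(\mu_{ij})=\gamma_{ij}R(\mu_{ij}),\qquad R(\mu)=\frac{\Gamma(\nu)\,w(\mu)\,\Gamma(\mu-\nu+1)}{\Gamma(\mu)}.$$
Since $\nu-1>\lambda$ and $\Gamma$ is log-convex, $R$ decreases. Hence $[a_{ij}w(\mu_{ij})]$ is diagonally dominant, which implies the hypothesis of (i). In the range of (ii), no weaker condition on the moduli of the cross-covariances is possible.

### 3.3 Bivariate cases

Let $m=2$, $\sigma_{11}=\sigma_{22}=1$ and $\sigma_{12}=\rho$. Put
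$$\rho_\infty=\frac{B(2\kappa+1,\mu_{12})}{\sqrt{B(2\kappa+1,\mu_{11})B(2\kappa+1,\mu_{22})}},$$
which is $\sqrt{\mu_{11}\mu_{22}}/\mu_{12}$ for the Askey model. Theorems 1(ii) and 4(ii) specialize as follows.

**Corollary 5** *The model is valid if and only if $|\rho|\le\rho_\infty$, provided that either*

*(a) all $\mu_{ij}\ge c$ and $2(\mu_{12}-c)^2\ge(\mu_{11}-c)^2+(\mu_{22}-c)^2$; or*

*(b) $\lambda+3\le\mu_{ii}\le\mu_{12}$ for $i=1,2$.*

## 4 Numerical comparison

Take the bivariate Askey model on $\mathbb R^3$, with $2\mu_{12}\ge\mu_{11}+\mu_{22}$. Because the digamma function is increasing and concave, the best choice in (5) is $\nu=2$. It yields
$$|\rho|\le\frac{\sqrt{V(\mu_{11})V(\mu_{22})}}{V(\mu_{12})},\qquad V(\mu)=\mu(\mu-1)(\mu-2).$$

**Table 1** Bounds on the co-located correlation coefficient

| $\mu_{11}$ | $\mu_{22}$ | $\mu_{12}$ | Best bound from (5) | Exact bound (Corollary 5) |
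|---|---|---|---|---|
| 9 | 15 | 13 | 0.684 | 0.894 |
| 10 | 22 | 18 | 0.527 | 0.824 |
| 8 | 36 | 28 | 0.193 | 0.606 |
| 5 | 5 | 10 | 0.083 | 0.500 |

## Appendix

### A completely monotone function

We will take a Laplace transform in the support radius, a device used for Askey functions by Askey (1973) and Fields and Ismail (1975). There the basic CM function is $1/(p(p^2+r^2))$. We need the following replacement.

**Lemma 6** *Let $r>0$ and $q=p+2\sqrt p$. Then*
$$\Psi(p)=\frac1{(q+1)(q^2+r^2)}$$
*is CM in $p$.*

*Proof.* Write $\zeta=\sqrt{1+ir}=\alpha+i\beta$, so that $\alpha>1$, $\beta^2=\alpha^2-1$ and $r=2\alpha\beta$. Put
$$z=\zeta-1,\qquad\delta=2(\alpha-1),\qquad\omega=\beta\delta .$$
Then $z^2=-\delta+i\omega$ and $|\zeta\pm1|^2=2\alpha(\alpha\pm1)$. Also
$$1/\Psi=(\sqrt p+1)^2(\sqrt p+1+\zeta)(\sqrt p+1+\bar\zeta)(\sqrt p-z)(\sqrt p-\bar z).$$

**Case 1: $r^2\le3$.** Here $\alpha^2\le\frac32$, $\beta^2\le\frac12$ and $\delta<0.45$. Let $k_b$ have Laplace transform $1/(\sqrt p(\sqrt p+b))$. Then $-(\log\Psi)'$ is the transform of
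$$k=k_1+\operatorname{Re}k_{1+\zeta}+\operatorname{Re}k_{-z}.$$
It suffices to prove $k\ge0$, since a positive function $\Psi$ is CM whenever $-(\log\Psi)'$ is.

For $\operatorname{Re}b>0$ we have $k_b(x)=\pi^{-1}\int_{\mathbb R}e^{-x\eta^2}(b+i\eta)^{-1}d\eta$. Jensen's inequality gives
$$\sqrt{\pi x}\operatorname{Re}k_b(x)\ge\frac{\operatorname{Re}b}{|b|^2+1/(2x)}.$$
Consequently
$$\sqrt{\pi x}\,(k_1+\operatorname{Re}k_{1+\zeta})(x)\ge P(x):=\frac{2x}{2x+1}+\frac{4x}{10x+1}.$$

Rationalizing the denominator of the third transform gives
$$k_{-z}(x)=e^{z^2x}+\int_0^x\frac{ze^{z^2s}}{\sqrt{\pi(x-s)}}\,ds .$$
Since $|z|\beta/(\alpha-1)=\sqrt{2\alpha(\alpha+1)}<2.4$,
$$\operatorname{Re}(ze^{z^2s})\ge e^{-\delta s}(\alpha-1-|z|\omega s)\ge\tfrac12\delta e^{-\delta s}(1-2.4\,\delta s).$$
With $\theta=\delta x$, we obtain $\sqrt{\pi x}\,k(x)\ge S-\frac12J$, where
$$S=P(x)+\sqrt{\pi x}\,e^{-\theta}\cos\beta\theta,\qquad J=\int_0^\theta\frac{(2.4y-1)e^{-y}}{\sqrt{1-y/\theta}}\,dy .$$

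*We claim that $J\le2.3$.* Substitute $y=\theta(1-s)$ and expand $e^{\theta s}$ to get
$$e^\theta J=\sum_{j\ge0}\Big(\frac{0.4j}{2j-1}+\frac{2.4j}{2j-3}\Big)\frac{\theta^j}{j!}.$$
The bracket is less than $2.3$ for $j\ge4$. Keeping the terms $j\le7$ and rounding coefficients down, $e^\theta(2.3-J)$ is at least
$$\Pi(\theta)=2.3+4.3\theta-1.4\theta^2-0.06\theta^3+0.006\theta^4+0.003\theta^5+0.0006\theta^6+0.0001\theta^7 .$$
The first four terms form a concave function that is positive at $0$ and $3$, so $\Pi>0$ on $[0,3]$. The function $\Pi(\theta)/\theta^2$ is convex, with value $0.12275$ and slope $0.072975$ at $\theta=4$. Its tangent there is positive for $\theta\ge3$. This proves the claim.

*It remains to show $S\ge\frac12J$.* Note that $P$ increases.

- If $x\le0.9$, then $2.4\theta<1$, so $J\le0<S$.
- If $0.9\le x\le2$, then $\theta\le0.9$ and $S\ge1+\sqrt{0.9\pi}\,e^{-0.9}\cos0.64>1.5$.
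- If $x\ge2$ and $\beta\theta\le\pi/2$, then $S\ge P(2)>1.18$.
- If $\beta\theta>\pi/2$, then $\theta>2.22$ and $x>4.9$, so $P(x)>1.29$. Moreover $\sqrt{\pi x}\le1.87\sqrt\theta/\beta$ and $\cos\beta\theta\ge-\beta(\theta-2.2)$. The function $\sqrt\theta(\theta-2.2)e^{-\theta}$ is largest at $\theta=\frac12(3.7+\sqrt{9.29})$, where it is below $0.074$. Hence $S>1.29-0.14=1.15$.

Thus $k\ge0$.

**Case 2: $r^2\ge3$.** In the plane cut along $(-\infty,0]$, the function $\Psi$ is bounded near $0$ and is $O(|p|^{-3})$ at infinity. Its only poles are $z^2$ and $\bar z^2$, and the residue at $z^2$ is $z/(2ir\zeta^3)$.

Let $g$ be the inverse Laplace transform of $\Psi$. We must show that $G(x):=(1+r^2)e^{\delta x}g(x)\ge0$. Moving the inversion contour onto the cut gives
$$G(x)=f(x)+\operatorname{Im}(Ze^{i\omega x}),\qquad f(x)=\int_0^\infty e^{(\delta-\xi)x}h(\xi)\,d\xi,\qquad Z=\frac{(1+r^2)z}{r\zeta^3}.$$
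Here, with $q=-\xi+2i\sqrt\xi$,
$$h(\xi)=-\frac{1+r^2}\pi\operatorname{Im}\Psi(-\xi+i0)=\frac{2(1+r^2)\sqrt\xi\,(3\xi^2-6\xi+r^2)}{\pi(1+\xi)^2|q^2+r^2|^2}\ge0 .$$
Thus $f$ is positive and convex. It is $C^2$ on $[0,\infty)$ because $h(\xi)=O(\xi^{-7/2})$.

The decay of $\Psi$ gives $G(0)=G'(0)=0$. Also $G''+\omega^2G=f''+\omega^2f\ge0$. By variation of constants, $G\ge0$ on $[0,T]$, where $T=\pi/\omega$.

Next, $f(0)=-\operatorname{Im}Z\le|Z|$. So it is enough to prove
$$f(T)\ge|Z|.\tag{6}$$
Indeed, convexity then gives $f\ge|Z|$, and hence $G\ge0$, on $[T,\infty)$.

Put $\tau=\sqrt{(\alpha-1)/(\alpha+1)}$, which lies in $(0.3,1)$ because $\alpha^2\ge\frac32$. Then $\beta=2\tau/(1-\tau^2)$, $\omega=2\beta^2\tau$ and
$$|Z|^2=\frac{2\alpha^2-1}{2\alpha(\alpha+1)}=\frac{1+6\tau^2+\tau^4}{4(1+\tau^2)}\le\Big(\frac{1+\tau}2\Big)^2.\tag{7}$$

The identity $(1+r^2)\Psi=(q+1)^{-1}+(1-q)/(q^2+r^2)$ yields
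$$h(\xi)=h_0(\xi)+\frac{2\sqrt\xi\,(r^2-6\xi-\xi^2)}{\pi|q^2+r^2|^2},\qquad h_0(\xi)=\frac{2\sqrt\xi}{\pi(1+\xi)^2}.$$
We have $\beta^2\ge2(\alpha-1)$ and $(2\alpha-1)^2\ge8(\alpha-1)$, so
$$r^2-6\omega-\omega^2=4\beta[\beta(2\alpha-1)-3(\alpha-1)]\ge0 .$$
Therefore $h\ge h_0$ on $[0,\omega]$, and
$$f(T)\ge e^{\pi/\beta}\int_0^\omega e^{-T\xi}h_0(\xi)\,d\xi.\tag{8}$$

Let $E(x)=\int_0^\infty e^{-x\xi}h_0(\xi)\,d\xi$. Since $(1+\xi)^{-2}\ge e^{-\pi\xi}$, we have $E(T)\ge\pi^{-1/2}[T(1+\omega)]^{-3/2}$. Bounding $\sqrt y$ by its tangent at $\pi$ gives
$$\int_\omega^\infty e^{-T\xi}h_0\,d\xi\le\frac{2\int_\pi^\infty\sqrt y\,e^{-y}dy}{\pi(1+\omega)^2T^{3/2}}\le\frac{(2+1/\pi)e^{-\pi}}{\sqrt{1+\omega}}E(T)\le0.15(1-\tau)E(T).\tag{9}$$
The last step uses $(2+1/\pi)e^{-\pi}<0.101$ and $(1-\tau)^2(1+\omega)\ge(1-\tau)^2+2\tau^3\ge0.48$.

The Laplace transform of $E$ is $(1+\sqrt p)^{-2}=\int_0^\infty ve^{-v-v\sqrt p}\,dv$. Inverting under the integral,
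$$E(x)=\frac4{\sqrt\pi}\int_0^\infty s^2e^{-s^2-2s\sqrt x}\,ds .$$
Substitute $s=\sqrt\tau\,y$ and apply Jensen's inequality for the density $4\pi^{-1/2}y^2e^{-y^2}$, whose first two moments are $2/\sqrt\pi$ and $3/2$. As $\tau T=\pi/(2\beta^2)$, this gives
$$E(T)\ge\tau^{3/2}\exp\big(\tfrac32(1-\tau)-2\sqrt2/\beta\big).\tag{10}$$

Since $\pi-2\sqrt2>0.313$, (7)–(10) show that $\log(f(T)/|Z|)$ is at least
$$\Delta(\tau)=\tfrac32(\log\tau+1-\tau)+0.313\,\frac{1-\tau^2}{2\tau}+\log(0.85+0.15\tau)-\log\frac{1+\tau}2 .$$
On $[0.3,1]$ we have $\tau^2\Delta''\le-\frac32+0.313/\tau+\frac14<0$. Also $\Delta(1)=0$ and $\Delta(0.3)>0.03$. By concavity $\Delta\ge0$, which proves (6). ∎

### Proofs of the main results

*Proof of Theorem 2.* Let $j\ge n+2$ be an integer. For $0\le t<x$, put $y=x-t$ and
$$H_j(x,t)=y^{-1/2}\int_0^\infty v^{j-1}\exp\Big(-v-\frac{(2t+v)^2}{4y}\Big)dv .$$
Set $H_j=0$ for $t\ge x$. The function is continuous, since $0\le H_j\le Cy^{(j-1)/2}$.

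The formula $\int_0^\infty e^{-py-a^2/(4y)}y^{-1/2}dy=\sqrt{\pi/p}\,e^{-a\sqrt p}$, for $a\ge0$, gives
$$\int_0^\infty e^{-px}H_j(x,t)\,dx=\frac{\sqrt\pi\,\Gamma(j)}{\sqrt p\,(1+\sqrt p)^j}\,e^{-qt},\qquad q=p+2\sqrt p .$$
The Fourier transform of $e^{-q\|\cdot\|}$ on $\mathbb R^n$ is a positive constant times $q(q^2+r^2)^{-(n+1)/2}$. Let $\widehat H_j(x,r)$ be the Fourier transform of $H_j(x,\|\cdot\|)$. By Fubini's theorem, its Laplace transform in $x$ is a positive constant times
$$\Big(1+\frac1{1+\sqrt p}\Big)(1+\sqrt p)^{n+2-j}\,\Psi(p)^{(n+1)/2}.$$
Each factor is CM, the last by Lemma 6 because $(n+1)/2$ is an integer. Bernstein's theorem and continuity give $\widehat H_j\ge0$. So $H_j(x,\cdot)\in\Phi_n$ for every $x>0$.

Now fix $x>0$ and put $\gamma(v)=xv+v^2/4$. Then
$$v+\frac{(2t+v)^2}{4y}=\frac{t^2+\gamma(v)}y .$$
The polynomial $\gamma^{n+1}\gamma'$ has the form $\sum_{j\ge n+2}b_jv^{j-1}$, with coefficients $b_j\ge0$ independent of $t$. Hence
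$$\sum_jb_jH_j(x,t)=y^{-1/2}e^{-t^2/y}\int_0^\infty\gamma^{n+1}e^{-\gamma/y}d\gamma=(n+1)!\,y^{n+3/2}e^{-t^2/y}$$
belongs to $\Phi_n$ as a function of $t$. Replacing $t$ by $xt$ shows that $K_x\in\Phi_n$. The case $x=0$ follows by taking a limit. ∎

*Proof of Theorem 1.* Put $N=2\lambda+1$ and $n=c-3$. Then $n$ is odd and $n\ge N$. We first note that every compactly supported $W\in\Phi_n$ satisfies
$$\int_0^\infty W(t)\,t^{N-1}\Omega_N(rt)\,dt\ge0.\tag{11}$$
Indeed, by Schoenberg's representation and Sonine's integral, $W$ is a scale mixture of $\Omega_N$ with a finite positive measure. Weber's formula gives $\int_0^\infty e^{-\varepsilon t^2}\Omega_N(st)\Omega_N(rt)t^{N-1}dt>0$ (Watson 1944, §§12.11, 13.31). Integrating over $s$ and letting $\varepsilon\to0$ proves (11).

For $0<t<1$, set
$$u=-\log(1-t),\qquad v=\frac{t^2}{1-t}=4\sinh^2\frac u2 .$$
We use the classical identities
$$\frac u{\sqrt v}=\int_0^1\Big(1+\frac{\eta^2v}4\Big)^{-1/2}d\eta,\qquad\frac{d(u^2)}{dv}=\frac u{\sqrt v}\Big(1+\frac v4\Big)^{-1/2}.$$
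They show that $u/\sqrt v$ is CM in $v$ and that $u^2$ is a Bernstein function of $v$. For each $s>0$, the product $(u/\sqrt v)e^{-u^2/(4s)}$ is therefore CM in $v$, with limit $1$ at $v=0$.

Since $c-\frac32=n+\frac32$, Bernstein's theorem shows that
$$W_s(t)=(1-t)^{c-3/2}\frac u{\sqrt v}\,e^{-u^2/(4s)},$$
extended by zero for $t\ge1$, is a probability mixture of the functions $K_x$. By Theorem 2, $W_s\in\Phi_n$.

The subordination formula for $e^{-(\mu-c)u}$ gives, for $\mu\ge c$,
$$\frac{(1-t)^{\mu-1}}t=\int_0^\infty e^{-s(\mu-c)^2}\,W_s(t)\,\frac{ds}{2\sqrt\pi\,s^{3/2}}.$$
Multiply by $t^{N-1}\Omega_N(rt)$ and integrate over $t$. Fubini's theorem applies because $W_s\ge0$ and $|\Omega_N|\le1$. We obtain
$$F_\mu(r)=\int_0^\infty e^{-s(\mu-c)^2}M_r(s)\,ds,$$
where $M_r$ does not depend on $\mu$, and $M_r\ge0$ by (11). Part (i) now follows from (1).

In part (ii), necessity is (3). Conversely, if $A$ is PSD, then so is its Schur product with the PSD matrix $[e^{-s(\mu_{ij}-c)^2}]$, and (i) applies. ∎

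*Proof of Proposition 3.* In both parts choose $\sigma_{ij}$ so that every $a_{ij}=1$. Then $A$ is PSD.

(i) Let $\sum x_i=0$. Since $(\mu-1)(\mu-2)=(\mu-\frac32)^2-\frac14$, (1) and (2) give
$$0\le\frac{r^{2\lambda+2}}{\Gamma(2\lambda)}\sum_{i,j}x_ix_jF_{\mu_{ij}}(r)\longrightarrow-\lambda\sum_{i,j}x_ix_j\big(\mu_{ij}-\tfrac32\big)^2\qquad(r\to\infty).$$

(ii) Take $\mu_{11}=\mu_{22}=\mu$ and $\mu_{12}=\mu'$, with $\max(c',\lambda)<\mu<\lambda+2<\mu'$. The matrix $[(\mu_{ij}-c')^2]$ is CND, and validity would require $F_\mu\ge F_{\mu'}$. By (2), the leading term of $r^{2\lambda}(F_\mu-F_{\mu'})$ is the oscillating term of order $r^{\lambda-\mu}$. So the difference takes negative values. ∎

*Proof of Theorem 4.* We show that $F_\mu(r)/w(\mu)$ is nonincreasing in $\mu>\lambda$. On $(\lambda,\lambda+3]$ this follows from (4) with $\nu=\lambda$, because $F_\lambda\ge0$.

For $\mu\ge\lambda+3$, use $-\log(1-t)=t\int_0^1(1-\eta t)^{-1}d\eta$ to write
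$$-\partial_\mu F_\mu(r)=\int_0^1\!\!\int_0^1\frac{(1-t)^{\mu-1}}{1-\eta t}\,t^{2\lambda}\Omega_{2\lambda+1}(rt)\,dt\,d\eta .$$
Differentiating $((b-t)/(1-\eta b))^{\mu-1}$ in $b$ shows that, for $0\le\eta<1$,
$$\frac{(1-t)^{\mu-1}}{1-\eta t}=(\mu-1)(1-\eta)^{\mu-1}\int_0^1\frac{(b-t)_+^{\mu-2}}{(1-\eta b)^\mu}\,db .$$
As $\mu-2\ge\lambda+1$, the second inequality of Theorem A(a) gives $\partial_\mu F_\mu\le0$. Since $w$ is constant in this range, the monotonicity is proved.

Put $f_{ij}=F_{\mu_{ij}}(r)/w(\mu_{ij})$ and $M=[a_{ij}w(\mu_{ij})]$. The ordering of the exponents gives $0\le f_{ij}\le\sqrt{f_{ii}f_{jj}}$. For $x\in\mathbb R^m$ and $y_i=|x_i|\sqrt{f_{ii}}$,
$$\sum_{i,j}x_ix_ja_{ij}F_{\mu_{ij}}(r)\ge y^\top\langle M\rangle y .$$
With (1), this proves (i). In (ii), $M$ is a positive multiple of $A$, so sufficiency follows from (i). For necessity, make all off-diagonal $\sigma_{ij}$ nonpositive and apply (3). ∎
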